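# What One User Pays: Near-Tight Bounds on Individual Regret in Mixed-Effects Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effects bandits for mobile health write the treatment effect as a sum of shared, user, and time components in $\mathbb R^d$. For $K$ recruitment stages and a design with exploration constant $\alpha$, Huch et al. (2024) state an $\tilde O(d\sqrt{K/\alpha})$ bound on the user-averaged regret of their RoME algorithm. We study the regret of a single user when contexts may depend on the parameters and on past outcomes. We keep their design assumptions and take bounded effects, $\alpha\le c/d$, $K\ge Cd^6/\alpha^3$, and a user recruited in the middle half of the study. Up to a factor $O(\sqrt{\log K})$, that user's minimax expected regret is $d\sqrt{K/\alpha}$ with at least $2^d$ arms, and $\sqrt{dK/\alpha}$ with a bounded number of arms. Thus the factor $\alpha^{-1/2}\gtrsim\sqrt d$, which can be removed from the average regret, cannot be removed for an individual. The upper bound uses a new algorithm. RoME itself has linear regret, along a sequence of horizons, on a one-dimensional example with outcome-dependent contexts that meets all the assumptions of its regret theorem.

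## 1 Introduction

Mobile health (mHealth) studies use bandit algorithms to decide when to send a message and which one to send. The effect of a message varies between people and with time in the study. Huch et al. (2024) model this variation by giving user $i$ at time $t$ the parameter

$$\theta_{i,t}=\theta^{\rm shared}+\theta_i^{\rm user}+\theta_t^{\rm time}\in\mathbb R^d .$$

They assume that the regression precision for $\theta_{i,t}$ is at least $\alpha\min(i,t)$. Their regret bound is $\tilde O(d\sqrt{K/\alpha})$, which becomes $\tilde O(d^{3/2}\sqrt K)$ in the best case $\alpha\asymp1/d$.

That bound concerns an average over users. Its derivation, however, charges $\tilde O(d/\sqrt{\alpha\min(i,t)})$ to each decision separately, and so suggests the same rate for each typical participant. This stronger guarantee is the one that matters to a person enrolling in a study. Standard tools do not provide it. A user treated in isolation meets a new time effect at every decision. A single linear bandit for the whole study has a total regret bound of order $K^{3/2}$, which exceeds any one user's horizon.

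The individual guarantee is governed by an effective dimension $d/\alpha$, which is at least of order $d^2$. To see where it comes from, suppose that the feature at $(i,t)$ is the basis vector indexed by $(i+t)\bmod d$, like a day-of-the-week indicator. Every user and every time point sees all $d$ directions equally often. Yet the regression splits into $d^2$ disconnected two-way layouts, each with an unidentified offset. A user who departs from the schedule may have to learn all of these offsets alone.

We prove three results, in a model with bounded effects where contexts may depend on the parameters and on the past.

1. **A lower bound.** With $q$ arms, $\alpha\le c/d$ and $K\ge Cd^6/\alpha^3$, any given mid-study user can be forced to incur regret $\Omega(\sqrt{\min(\log 2q,d)\,dK/\alpha})$ under the design assumptions of Huch et al. (Theorem 1).
2. **An upper bound.** Given $\alpha$, one algorithm guarantees every mid-study user expected regret $O(\sqrt{\min(q,d)\,dK\log K/\alpha})$ (Theorem 2). It needs only one of the two design assumptions.
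3. **A counterexample.** With outcome-dependent contexts, RoME can have linear regret under all of its assumptions. Its regret theorem therefore does not hold as stated (Theorem 3).

Among individual guarantees that hold for any number of arms, the rate $d\sqrt{K/\alpha}$ is thus attainable up to a logarithm, and none of its three exponents can be improved.

## 2 Related Work

The model combines the action-centered bandit of Greenewald et al. (2017) with the user and time effects of Tomkins et al. (2021). Qian et al. (2020) explain that mHealth covariates often depend on earlier outcomes and on random effects. Our hard instances use both kinds of dependence.

Individual regret has been studied for cooperating agents (Bar-On and Mansour, 2019) and for users with related, time-invariant parameters (Ghosh et al., 2021; X. Huang et al., 2023; B. Huang et al., 2025). In those models a user can always fall back on a single-user algorithm. For a single user with adaptive contexts and horizon $T\ge d^2$, Jin (2026) determines the minimax rate up to logarithms. It is $q^{1/4}\sqrt{dT}$ for $2\le q\le d$, and it reaches $d\sqrt T$ when $\log q\asymp d$. In our two regimes, the rate with crossed effects is larger than the single-user rate by $\alpha^{-1/2}$.

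The role of connectivity in two-way layouts is classical; see Jochmans and Weidner (2019). Disconnected layouts alone do not prove Theorem 1, because one of the design assumptions rules out large unidentified offsets. We need designs that appear to identify the offsets but do not. The closest results show that adaptive sampling can make a single coordinate hard to estimate (Khamaru et al., 2021; Lattimore, 2023; Lin et al., 2023). Jin (2026) also uses contexts that are covertly correlated with the parameter. Our construction must keep every user and every time point well explored throughout the study. Its analysis uses the hypercube method (Lattimore and Szepesvári, 2020, Chapter 24) and the second-moment method for mixtures (Ingster and Suslina, 2003).

Our algorithm reduces decisions to online regression (Foster and Rakhlin, 2020) through the log-determinant barrier of Foster et al. (2020). The regression analysis starts from the potential argument of Vovk (2001) and Azoury and Warmuth (2001). The new steps are the weighting of other users' data and the bound in Lemma 3. Finally, Hamidi and Bayati (2020) show that under-inflated linear Thompson sampling can fail in high dimension. Our counterexample has $d=1$ and rests on regression to the mean under outcome-based selection, as studied by Robbins and Zhang (1988).

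## 3 Setting

### 3.1 Problem Statement

A *cell* $(i,t)$ is the $t$-th decision for user $i$. Stage $k\le K$ visits the cells $(1,k),(2,k-1),\dots,(k,1)$ in that order.

At each cell the learner sees a context $S_{i,t}$, which determines features $x(S_{i,t},a)\in\mathbb R^d$ for the arms $a=1,\dots,q$. It chooses a candidate arm $\bar A_{i,t}$ and a probability $\pi_{i,t}\in[\pi_{\min},\pi_{\max}]$ of doing nothing, where $0<\pi_{\min}<\pi_{\max}<1$. A treatment indicator $\delta_{i,t}\sim{\rm Bernoulli}(1-\pi_{i,t})$ is then drawn. With $x_{i,t}=x(S_{i,t},\bar A_{i,t})$, the reward is

$$R_{i,t}=g_t(S_{i,t})+\delta_{i,t}\,x_{i,t}^\top\theta_{i,t}+\epsilon_{i,t}.$$

An *environment* consists of fixed parameters and a rule for generating contexts and noise. As in Huch et al. (2024), contexts are not assumed exogenous. They may depend on the parameters, on earlier cells, and on private randomness.

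**Assumption 1.** All features and all the vectors $\theta^{\rm shared},\theta_i^{\rm user},\theta_t^{\rm time}$ have norm at most one, and $|g_t|\le1$. Given everything up to and including $\delta_{i,t}$, the noise $\epsilon_{i,t}$ is mean zero and 1-sub-Gaussian.

The bound on the effects is our addition, and our hard instances satisfy it. The regret at a cell is

$$\rho_{i,t}=\max_{a,\ \pi\in[\pi_{\min},\pi_{\max}]}(1-\pi)\,x(S_{i,t},a)^\top\theta_{i,t}-(1-\pi_{i,t})\,x_{i,t}^\top\theta_{i,t}\ \ge0 .$$

The *individual regret* of user $i$ and the stage-averaged regret of Huch et al. are

$${\rm Reg}_i=\sum_{t=1}^{K-i+1}\rho_{i,t},\qquad \mathbf{Regret}_K=\sum_{i+t-1\le K}\frac{\rho_{i,t}}{i+t-1}.$$

Unless stated otherwise, constants, including those in $\lesssim$ and $\gtrsim$, depend only on $\pi_{\min}$ and $\pi_{\max}$. We write $m=\min(q,d)$.

### 3.2 Design Assumptions

At stage $k$, let $\theta^\star_k\in\mathbb R^{(2k+1)d}$ stack the shared effect and the first $k$ user and time effects. Let $C_{i,t}$ be the matrix that adds the shared, $i$-th user and $t$-th time blocks. Put

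$$\phi_{i,t}=C_{i,t}^\top x_{i,t},\qquad w_{i,t}=\pi_{i,t}(1-\pi_{i,t}),\qquad w_0=\min_{\pi\in[\pi_{\min},\pi_{\max}]}\pi(1-\pi).$$

The Gram matrix and the marginal precision are

$$V_{i,t}=\gamma I+\sum_{(j,s)\text{ before }(i,t)}w_{j,s}\phi_{j,s}\phi_{j,s}^\top,\qquad \underline V_{i,t}=(C_{i,t}V_{i,t}^{-1}C_{i,t}^\top)^{-1}.$$

These are the matrices of RoME when its networks have no edges. We take $\gamma=1$ except in Lemma 1 and Theorem 3.

**Assumption 2.** At every cell, $\|\gamma\theta^\star_{i+t-1}\|_{V_{i,t}^{-1}}\le1$.

**Assumption 3.** At every cell, $\underline V_{i,t}\succeq\alpha\min(i,t)I_d$.

These are Assumptions 8 and 9 of Huch et al., with their bound $O_p(\log^{3/4}K)$ strengthened to one.

We have $y^\top\underline V_{i,t}y=\min\{z^\top V_{i,t}z:C_{i,t}z=y\}$. Choosing $z$ supported on time block $t$ shows that Assumption 3 implies

$$I+\sum_{j<i}x_{j,t}x_{j,t}^\top\succeq\alpha\min(i,t)I. \tag{1}$$

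In particular $\alpha\le1$. Taking traces at $i=t=\lceil K/2\rceil$ gives $\alpha\le1/d+2/K$.

## 4 Algorithm Components

### 4.1 Pseudo-Rewards and Arm Selection

We use the pseudo-reward $y_{i,t}=R_{i,t}/(\delta_{i,t}-\pi_{i,t})$. Given everything before the draw of $\delta_{i,t}$, it has mean $x_{i,t}^\top\theta_{i,t}$ and variance at most $\sigma^2=17/w_0$.

Given features $x_1,\dots,x_q$, an estimate $\hat\theta$ and a rate $\eta>0$, the rule ${\rm Select}(\hat\theta,\eta)$ draws $\bar A$ from a distribution $\lambda$ that maximizes the concave function

$$\sum_a\lambda_ax_a^\top\hat\theta+\frac1\eta\log\det H_\lambda,\qquad H_\lambda=\sum_a\lambda_ax_ax_a^\top .$$

The determinant is taken on the span of the features. If all features vanish, any arm is used. The rule then sets $\pi=\pi_{\min}$ if $x_{\bar A}^\top\hat\theta\ge0$, and $\pi=\pi_{\max}$ otherwise.

### 4.2 A Least-Squares Filter for Each User

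A *filter* holds an estimate $\hat\vartheta$ and a positive definite matrix $M$. An update with regressor $\psi$, residual $r$ and weight $\omega$ performs, in order,

$$M\leftarrow M+\omega\psi\psi^\top,\qquad\hat\vartheta\leftarrow\hat\vartheta+\omega M^{-1}\psi\,r. \tag{2}$$

We keep one filter for each user $i$ and each $\tau\in\{1,2,4,\dots\}$ with $\tau\le K-i+1$. It serves the times $\tau\le t<2\tau$. Set

$$n=\min(i,\tau),\qquad\kappa=\frac2{\max(1,\alpha n)},\qquad G_t=I+\sum_{j<n}x_{j,t}x_{j,t}^\top .$$

Users $j<n$ are the filter's *references*. Its unknown vector $\vartheta$ has a block $u_j=\theta^{\rm shared}+\theta_j^{\rm user}$ for each $j<n$ and for $j=i$, and a block $v_t=\theta_t^{\rm time}$ for each $\tau\le t<2\tau$. Initially $\hat\vartheta=0$ and $M=M_0$, where $M_0$ equals $I$ on block $u_i$ and $\kappa I$ elsewhere.

The filter processes the following cells with $\tau\le t<2\tau$, in the order in which they occur.

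* **Reference cell $(j,t)$.** Update with weight $\kappa$. The regressor $\psi$ has $x_{j,t}$ in blocks $u_j$ and $v_t$, and the residual is $y_{j,t}-\psi^\top\hat\vartheta$.
* **Own cell $(i,t)$.** Output $\hat\theta_{i,t}=\hat u_i+\hat v_t$. After the decision, delete block $v_t$ from $\hat\vartheta$ and replace $M$ by the corresponding Schur complement. Then update with weight one and residual $y_{i,t}-x_{i,t}^\top\hat\theta_{i,t}$. The regressor $\psi_t$ has $x_{i,t}$ in block $u_i$, has $-x_{j,t}x_{j,t}^\top G_t^{-1}x_{i,t}$ in block $u_j$ for $j<n$, and is zero elsewhere.

The weight $\kappa$ is just large enough for the references to determine $v_t$. Keeping it small limits how much of their noise is charged to user $i$.

**Algorithm 1** (inputs $\alpha$ and $K$). At cell $(i,t)$:

1. Obtain $\hat\theta_{i,t}$ from the filter of user $i$ that serves time $t$.
2. Act by ${\rm Select}(\hat\theta_{i,t},\eta)$ with $\eta=\sqrt{m\alpha n/(d\log2K)}$.
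3. Pass $(x_{i,t},y_{i,t})$ to every filter that uses this cell.

## 5 Regret Bounds

### 5.1 Lower Bound

**Theorem 1.** *There are constants $c_0,C_0>0$ with the following property. Let $d,q\ge1$, $0<\alpha\le c_0/d$, $K\ge C_0d^6/\alpha^3$ and $K/4\le i\le3K/4$. For every policy there is an environment with*

$$\mathbb E\,{\rm Reg}_i\gtrsim\sqrt{\frac{\min(\log 2q,\,d)\;dK}{\alpha}} .$$

*The environment has zero baseline and standard Gaussian noise, and it satisfies Assumptions 1–3 on every trajectory of every policy.*

The proof is in Appendix B. It hides order $d/\alpha$ bits, each of which decides whether one offset is present. To meet Assumption 2, we add run-in observations that appear to measure each offset precisely.

When an offset is present, hidden signs shift the run-in outcomes, and later contexts reveal those signs. When it is absent, the environment draws the signs from their posterior given the run-in outcomes. Signs and outcomes are then correlated in nearly the same way in both cases, so the run-in says almost nothing about the bit.

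**Remark 1.** Contexts fixed in advance cannot give Theorem 1. Let $q=1$ and fix the contexts. Then $\bar V=I+\sum\phi\phi^\top\succeq V_{i,t}$ is deterministic. Under Assumptions 1–3, unweighted ridge regression on the pseudo-rewards has mean squared prediction error at most

$$(1+\sigma^2)\|\phi_{i,t}\|_{\bar V^{-1}}^2\le\frac{1+\sigma^2}{\alpha\min(i,t)} .$$

Acting greedily gives a mid-study user regret $O(\sqrt{K/\alpha})$, which is smaller by $\sqrt d$.

### 5.2 Upper Bound

**Theorem 2.** *Suppose that Assumption 1 holds, and that Assumption 3 holds almost surely when Algorithm 1 is run. Then every user $i$, with $T=K-i+1$, has*

$$\mathbb E\,{\rm Reg}_i\lesssim\sqrt{\frac{\min(q,d)\,d\log2K}{\alpha}}\left(\sqrt T+\frac T{\sqrt i}\right).$$

The proof is in Appendix C. A filter can have order $Kd$ unknowns. The main step shows that the leverages of the user's own observations nevertheless sum to $O(\alpha^{-1}d\log K)$.

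Assumption 2 is not used, and Assumption 3 enters only through (1). The theorem therefore extends to any ridge and network penalty whose diagonal blocks are at most $\Gamma I$, with $\alpha$ replaced by $\alpha/\max(1,\Gamma)$.

**Corollary 1.** *Take $d,\alpha,K,i$ as in Theorem 1, and consider the environments that satisfy Assumptions 1–3 under every policy. Up to a factor $O(\sqrt{\log K})$, the minimax value of $\mathbb E\,{\rm Reg}_i$ is $d\sqrt{K/\alpha}$ when $q\ge2^d$, and $\sqrt{dK/\alpha}$ when $q$ is bounded. For $\alpha=c_0/d$, these rates are $d^{3/2}\sqrt K$ and $d\sqrt K$.*

For comparison, we record two routine consequences of the regression reduction of Foster et al. (2020).

**Proposition 1.** *Under Assumption 1 alone, some policy has $\mathbb E\,\mathbf{Regret}_K\lesssim\sqrt{mdK\log2K}$. If the time effects are known to vanish, some policy has $\mathbb E\,{\rm Reg}_i\lesssim\sqrt{mdK\log2K}$ for every $i$.*

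The factor $\alpha^{-1/2}$ thus disappears if we either average over users or remove the time effects.

### 5.3 A Counterexample for RoME

RoME uses a working model $f$ to form

$$\tilde R_{i,t}=f(S_{i,t},\bar A_{i,t})-f(S_{i,t},0)+\frac{R_{i,t}-f(S_{i,t},\delta_{i,t}\bar A_{i,t})}{\delta_{i,t}-\pi_{i,t}} .$$

At cell $(i,t)$ it computes $\hat\theta=V_{i,t}^{-1}\sum w\tilde R\phi$ from the earlier cells. Its candidate arm is greedy for $C_{i,t}\hat\theta+\beta_{i,t}\underline V_{i,t}^{-1/2}Z_{i,t}$, where the $Z_{i,t}$ are i.i.d. with sub-Gaussian tails. For $d=1$, the prescribed radius is $\beta_{i,t}=O(\log^{3/4}K)$.

**Theorem 3.** *Fix $\gamma>0$. There is an environment with $d=1$, $q=2$, zero baseline, and zero user and time effects, such that:*

1. *Assumptions 1–3 hold on every trajectory, with $\alpha>0$ independent of $K$.*
2. *Each user's contexts depend on the past only through that user's first action and reward.*
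3. *Run RoME with any radii $0\le\beta_{i,t}\le K^{1/3}$ and any uniformly bounded working models, each fixed before the corresponding $\delta_{i,t}$ is drawn. Then $\mathbf{Regret}_K\ge cK$ with probability tending to one along $K=2^{5^\ell}$, where $c>0$ depends only on $\gamma,\pi_{\min},\pi_{\max}$.*

The proof is in Appendix D. The working model may be the true mean reward.

This contradicts Theorem 1 of Huch et al. The gap lies in their Lemma 6, which applies a self-normalized martingale bound to regressors multiplied by $C_{i,t}V_{i,t}^{-1}$. That matrix depends on later outcomes, so the transformed regressors are not predictable. In our example the estimation error in the $\underline V_{i,t}$-norm is at least of order $\sqrt K$.

## 6 Discussion

With crossed user and time effects, one user can face order $d/\alpha$ unknown quantities even though each decision involves only $d$. Theorems 1 and 2 show that this count is correct up to a logarithm.

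Several questions remain. For intermediate $q$, our bounds differ by $\sqrt{\min(q,d)/\min(\log2q,d)}$ in addition to the logarithm. The single-user rates of Jin (2026) suggest that neither bound is tight there. We also do not claim optimality for very early or very late entrants, or when $K<C_0d^6/\alpha^3$. Finally, Theorem 3 uses outcome-dependent contexts. It does not decide whether RoME's bound holds for exogenous contexts, and it does not bear on the experiments of Huch et al.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.

Bar-On, Y. and Mansour, Y. (2019). Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*.

Foster, D., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.

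Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Ghosh, A., Sankararaman, A., and Ramchandran, K. (2021). Adaptive clustering and personalization in multi-agent stochastic linear bandits. arXiv:2106.08902.

Greenewald, K., Tewari, A., Murphy, S., and Klasnja, P. (2017). Action centered contextual bandits. *NeurIPS*.

Hamidi, N. and Bayati, M. (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Huang, B., Zhou, R., Yang, L., and Diggavi, S. (2025). On the optimal regret of collaborative personalized linear bandits. arXiv:2506.15943.

Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H., and Dobriban, E. (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.

Huch, E., Shi, J., Abbott, M., Golbus, J., Moreno, A., and Dempsey, W. (2024). RoME: A robust mixed-effects bandit algorithm for optimizing mobile health interventions. *NeurIPS*. arXiv:2312.06403.

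Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.

Qian, T., Klasnja, P., and Murphy, S. (2020). Linear mixed models with endogenous covariates: Modeling sequential treatment effects with application to a mobile health study. *Statistical Science* 35.

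Robbins, H. and Zhang, C.-H. (1988). Estimating a treatment effect under biased sampling. *PNAS* 85.

Tomkins, S., Liao, P., Klasnja, P., and Murphy, S. (2021). IntelligentPooling: Practical Thompson sampling for mHealth. *Machine Learning* 110.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69.

## Appendix A: Preliminaries

The first lemma lets us verify Assumption 3 from one user or one time point at a time.

**Lemma 1.** *Suppose that, at every cell,*

$$I+\sum_{s<t}x_{i,s}x_{i,s}^\top\succeq\mu tI\quad\text{and}\quad I+\sum_{j<i}x_{j,t}x_{j,t}^\top\succeq\mu iI .$$

*Then Assumption 3 holds with $\alpha=\mu\min(\gamma,w_0)/28$.*

*Proof.* Note that $\mu\le1$. Fix $(i,t)$, and let $\bar V=I+\sum\phi\phi^\top$, summed over earlier cells. Take $z$ with $\|z\|_{\bar V}=1$. Call its shared, user and time blocks $z_0$, $z_j$ and $z'_s$.

Every user $j\le i$ has already been observed at all times $s<t$. Hence

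$$\mu t\|z_0+z_j\|^2\le\|z_0+z_j\|^2+\sum_{s<t}(\phi_{j,s}^\top z-x_{j,s}^\top z'_s)^2\le2\|z\|_{\bar V}^2=2 .$$

In the same way, $\mu i\|z_0+z'_t\|^2\le2$. Averaging $\|z_0\|^2\le2\|z_0+z_j\|^2+2\|z_j\|^2$ over $j\le i$ gives $\|z_0\|^2\le4/(\mu t)+2/i$.

Since $C_{i,t}z=(z_0+z_i)+(z_0+z'_t)-z_0$, we obtain

$$\|C_{i,t}z\|^2\le\frac{(2\sqrt2+\sqrt6)^2}{\mu\min(i,t)}\le\frac{28}{\mu\min(i,t)} .$$

This bounds the largest eigenvalue of $C_{i,t}\bar V^{-1}C_{i,t}^\top$. Finally, $V_{i,t}\succeq\min(\gamma,w_0)\bar V$. ∎

The second lemma adapts the argument of Foster et al. (2020) to clipped probabilities.

**Lemma 2.** *Under ${\rm Select}(\hat\theta,\eta)$, the conditional expected regret at a cell with parameter $\theta$ is at most $3m/\eta+\eta s^2$, where $s^2=\sum_a\lambda_a\{x_a^\top(\hat\theta-\theta)\}^2$.*

*Proof.* The span of the features has dimension at most $m$. First-order optimality in the direction of any arm $b$ gives

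$$x_b^\top\hat\theta-\sum_a\lambda_ax_a^\top\hat\theta\le\frac{m-\|x_b\|^2_{H_\lambda^{-1}}}\eta .$$

Replacing $\hat\theta$ by $\theta$ changes the left side by at most $s\|x_b\|_{H_\lambda^{-1}}+s$. Therefore

$$\max_bx_b^\top\theta-\mathbb E\,x_{\bar A}^\top\theta\le m/\eta+\eta s^2/4+s .$$

The map $y\mapsto\max_\pi(1-\pi)y$ is increasing and 1-Lipschitz. So this also bounds the regret of $\bar A$ paired with its best $\pi$.

The chosen $\pi$ is suboptimal only when the sign of $x_{\bar A}^\top\theta$ is misjudged. That costs at most $|x_{\bar A}^\top(\hat\theta-\theta)|$, whose mean is at most $s$. To finish, use $2s\le2/\eta+\eta s^2/2$. ∎

We also need an identity for the update (2). Let $e=\hat\vartheta-\vartheta$ be the error before the update, and let $M_+$ be the matrix after it. Define the *leverage* $h=\omega\psi^\top M_+^{-1}\psi$. Expanding the square shows that the potential $W=\|\hat\vartheta-\vartheta\|_M^2$ changes by

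$$W_+-W=\omega\{(r+\psi^\top e)^2-(1-h)r^2\}. \tag{3}$$

The rank-one formulas give

$$\frac1{1-h}=1+\omega\psi^\top M^{-1}\psi=\frac{\det M_+}{\det M},\qquad h\le\log\frac{\det M_+}{\det M}. \tag{4}$$

## Appendix B: Proof of Theorem 1

Write $i^\star$ for the target user. In this appendix, $a\in\{0,\dots,d-1\}$ indexes coordinates and $e_a$ is a basis vector. Set

$$p=\Big\lfloor\frac{w_0}{56\alpha}\Big\rfloor,\qquad L=\Big\lceil\frac{32pd^2}{w_0}\Big\rceil,\qquad N=\Big\lfloor\frac K{16pd}\Big\rfloor,\qquad\Delta=\frac1{2\sqrt N}.$$

Let $r=\min(d,\lfloor\log_2q\rfloor)$ if $q\ge2$, and $r=1$ if $q=1$. With $c_0=w_0/112$ and $C_0$ large enough,

$$p\ge2d,\qquad L\ge p,\qquad K\ge2^{14}pd^2L^2,\qquad\Delta^2\le8pd/K. \tag{5}$$

### B.1 Construction

**Tiles.** User pair $I\ge0$ consists of users $2I+1$ and $2I+2$. Time pair $J\ge0$ is defined in the same way. A pair is *early* if its index is below $pL$, and *late* otherwise. The target belongs to a pair $I^\star$, and $I^\star>pL$ by (5).

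The *tile* $(I,J)$ consists of the four corresponding cells. Its *label* is $(I-I^\star+J)\bmod p$. We define the array for all $I,J<K$, including cells beyond the horizon.

**Bits and nodes.** The unknown bits are $\nu_{a,b}\in\{0,1\}$ for $0\le a<d\le b<p$. Put $\nu_{a,b}=0$ for $b<d$.

A *node* is a late pair together with a coordinate. Time node $(J,a)$ has *class* $(a,\,J\bmod p)$. User node $(I,a)$ has class $(a,\,(a-I+I^\star)\bmod p)$. If $I$ and $J$ are late and their tile has label $a<d$, then $(I,a)$ and $(J,a)$ have the same class.

Every node has a sign $s\in\{\pm1\}$, generated as described below. Each user or time $j$ in the node's pair has *orientation* $(-1)^js$ in coordinate $a$.

**Effects.** The shared effect and all effects in early pairs are zero. For a late user or time, coordinate $a$ of its effect equals $\Delta\nu_{a,b}$ times its orientation, where $(a,b)$ is the class of its node.

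This gives pair $I^\star$ zero effects, because its classes are $(a,a)$. We then reset $\theta_{i^\star}^{\rm user}=-(\Delta/2)\mathbf 1$.

**Contexts.** In a tile with label $a<d$, a cell is either *on*, with every arm having feature $e_a$, or *off*, with every feature zero.

* If either pair is early, all four cells are on.
* If both pairs are late, a cell is on exactly when its user and time have opposite orientations in coordinate $a$. Each row and each column of the tile then has one on cell. In that cell the two effects cancel, apart from the target's known shift.

Tiles with label at least $d$ have zero features, except in the target's test cells.

**Test cells.** Consider the time pairs $J=hp+b$ with $L\le h<L+dN$ and $d\le b<p$. Their times are at most $2p(L+dN)\le K/4$, so the target reaches them all.

Let $a_1,\dots,a_r$ be the residues of $h+1,\dots,h+r$ modulo $d$. At a time $t$ in pair $J$, the bit $(a_l,b)$ is *offered* if $t$ has orientation $+1$ in coordinate $a_l$. This happens at exactly one of the pair's two times. Each unknown bit is therefore offered exactly $rN$ times.

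For $q\ge2$, the arms at $(i^\star,t)$ are

$$x_z=\frac1{\sqrt r}\sum_{l\text{ offered}}z_le_{a_l},\qquad z\in\{\pm1\}^r,$$

repeated as needed to make $q$ arms. For $q=1$, only $z=+1$ is available. In either case,

$$x_z^\top\theta_{i^\star,t}=\frac\Delta{2\sqrt r}\sum_{l\text{ offered}}z_l(2\nu_{a_l,b}-1). \tag{6}$$

**Outcomes and signs.** Outside the test cells, all arms in a cell coincide. For each such cell the environment draws a treated outcome $Y_{j,t}\sim\mathcal N(x_{j,t}^\top\theta_{j,t},1)$. It returns $Y_{j,t}$ under treatment, and an independent $\mathcal N(0,1)$ variable otherwise. Test cells also have fresh standard Gaussian noise.

The *run-in* of a node with coordinate $a$ consists of the $L$ tiles with label $a$ that join its pair to an early pair. Distinct nodes have disjoint run-ins. Let $U\in\mathbb R^{4L}$ list the outcomes $Y_{j,t}$ of a run-in, multiplied by $(-1)^j$ for a user node and by $(-1)^t$ for a time node.

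* If the node's bit is one, its sign $s$ is a fixed part of the environment. Then $U\sim\mathcal N(s\Delta\mathbf 1,I)$.
* If its bit is zero, the effects do not depend on $s$. The environment draws $s$ after the run-in, with $\Pr(s\mid U)\propto\exp(s\Delta\mathbf 1^\top U)$.

A sign is first used at least two tiles after the last tile of its run-in, because $p\ge2$ and $I^\star>pL$. That use occurs in a strictly later stage. So each context depends only on the parameters, on earlier cells, and on private randomness.

### B.2 Verification of the Assumptions

Assumption 1 holds because $d\Delta^2\le1$.

In each successive block of $2p$ times, every user has an on cell in every coordinate. The same holds with users and times exchanged. Since $1+\lfloor(t-1)/(2p)\rfloor\ge t/(2p)$, Lemma 1 applies with $\mu=1/(2p)$. It gives Assumption 3 with constant $w_0/(56p)\ge\alpha$.

For Assumption 2, fix a cell in stage $k$ and write $V$ for its Gram matrix. It suffices to show that $|z^\top\theta_k^\star|\le\|z\|_V$ for every $z$.

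Split $\theta_k^\star=\theta'+\theta''$. The part $\theta''$ contains the target's effect and the effects of users and times with index at least $k-2pL$. In $\theta'$ we keep only whole pairs, moving any split pair into $\theta''$. By (5),

$$\|\theta''\|^2\le(4pL+5)d\Delta^2\le1/4 .$$

Since $V\succeq I$, it follows that $|z^\top\theta''|\le\|z\|_V/2$.

Every node contributing to $\theta'$ completed its run-in before stage $k$. For such a node, let $D$ be the difference between the two entries of $z$ that belong to it. The node contributes at most $\Delta|D|$ to $|z^\top\theta'|$.

For a user node with users $j,j'$, each of its $2L$ run-in times $t$ satisfies $D=\phi_{j,t}^\top z-\phi_{j',t}^\top z$. Hence

$$LD^2\le\sum_{\text{run-in}}(\phi^\top z)^2 .$$

The same holds for time nodes. The run-ins are disjoint, so $\sum D^2\le\|z\|_V^2/(Lw_0)$. At most $Kd$ nodes contribute, and Cauchy–Schwarz gives

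$$|z^\top\theta'|\le\Delta\sqrt{\frac{Kd}{Lw_0}}\,\|z\|_V\le\sqrt{\frac{8pd^2}{Lw_0}}\,\|z\|_V\le\frac{\|z\|_V}2 .$$

This proves Assumption 2 on every trajectory.

### B.3 Information About One Bit

Fix a policy. Given $\nu$, draw the signs of all nodes with bit one independently and uniformly. This defines a mixture of valid environments.

Let $\mathcal D$ consist of all signs and all the outcomes $Y_{j,t}$ outside the test cells. Let $\mathbb P_\nu$ be the joint law of $\mathcal D$ and the learner's history. Compare two vectors $\nu$ and $\nu'$ that differ in one bit, equal to one in $\nu$ and to zero in $\nu'$.

The pairs $(s,U)$ of different nodes are independent. Given them, the rest of $\mathcal D$ has a law that does not depend on the bits, because the effects cancel in tiles with two late pairs. So only nodes in the affected class matter. There are at most $4K/p$ of these, and none belongs to pair $I^\star$.

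For such a node, Bayes' rule shows that $s$ has the same conditional law given $U$ under both hypotheses. The two marginal laws of $U$ are

$$Q_1=\tfrac12\mathcal N(\Delta\mathbf 1,I)+\tfrac12\mathcal N(-\Delta\mathbf 1,I),\qquad Q_0=\mathcal N(0,I).$$

By Jensen's inequality,

$${\rm KL}(Q_1\|Q_0)\le\log\mathbb E_{Q_0}\Big(\frac{dQ_1}{dQ_0}\Big)^2=\log\cosh(4L\Delta^2)\le8L^2\Delta^4 .$$

By (5), the divergence between the two laws of $\mathcal D$ is at most

$$32KL^2\Delta^4/p\le2^{11}pd^2L^2/K\le1/8 .$$

Given $\mathcal D$, all contexts are determined. The reward laws differ only at the $rN$ cells where the bit is offered. There, by (6), the means differ by at most $\Delta/\sqrt r$. The chain rule yields

$${\rm KL}(\mathbb P_\nu\|\mathbb P_{\nu'})\le\frac18+rN\cdot\frac{\Delta^2}{2r}=\frac14 .$$

By Pinsker's inequality, the total variation distance is below $1/2$. So when $\nu$ is uniform, any guess of a given bit from $\mathcal D$ and the history is wrong with probability at least $1/4$.

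### B.4 Conclusion

Read each test decision as a guess of the offered bits.

* For $q\ge2$, the guess of $2\nu_{a_l,b}-1$ is $z_l$. By (6), each wrong guess adds at least $(1-\pi_{\max})\Delta/\sqrt r$ to the regret.
* For $q=1$, guess that the bit is one when $\pi\le(\pi_{\min}+\pi_{\max})/2$. A wrong guess costs at least $(\pi_{\max}-\pi_{\min})\Delta/4$.

There are $d(p-d)\ge dp/2$ bits, each offered $rN$ times. Averaging over $\nu$ and the fixed signs gives

$$\mathbb E\,{\rm Reg}_{i^\star}\gtrsim dp\cdot rN\cdot\frac\Delta{\sqrt r}\gtrsim dp\sqrt{rN}\gtrsim\sqrt{rdpK}.$$

Some environment in the mixture attains this average. Since $p\gtrsim1/\alpha$ and $r\gtrsim\min(\log2q,d)$, the theorem follows. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Leverage Bounds

Fix a filter $(i,\tau)$. Sums over $t$ below run over the times in $[\tau,2\tau)$ that user $i$ reaches. For each such $t$, inequality (1) at cell $(n,t)$, together with $G_t\succeq I$, gives

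$$G_t^{-1}\preceq(\kappa/2)I. \tag{7}$$

Let $\bar M=M_0+\sum\omega\psi\psi^\top$ accumulate the updates without any deletions. No update involves a deleted block. So $M$ is always the Schur complement of $\bar M$ on the remaining blocks, and $M^{-1}$ is the corresponding submatrix of $\bar M^{-1}$. Leverages can therefore be computed from $\bar M$.

A reference update has $\kappa\psi^\top M_0^{-1}\psi\le2$. By (7), an own update has

$$\psi_t^\top M_0^{-1}\psi_t\le1+\kappa^{-1}\sum_{j<n}(x_{j,t}^\top G_t^{-1}x_{i,t})^2\le1+\kappa^{-1}x_{i,t}^\top G_t^{-1}x_{i,t}\le2 .$$

There are at most $n\tau$ updates, in dimension $(n+\tau)d\le2\tau d$. By (4), every leverage is at most $2/3$, and

$$\sum_{\text{all updates}}h\le2\tau d\log(1+2n\tau). \tag{8}$$

The own updates obey a much better bound.

**Lemma 3.** *The leverages $h_t$ of the own updates satisfy $\sum_th_t\le(4+\kappa n)\,d\log(1+\tau)$.*

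*Proof.* All matrices in this proof act on the $u$-blocks, except for $P_t$ and the $d\times d$ matrices $G_t$ and $A_{j,t}$. Define

$$X_tu=(x_{j,t}^\top u_j)_{j<n},\qquad P_t=(x_{j,t}^\top G_t^{-1}x_{j',t})_{j,j'<n},\qquad B_t=\kappa X_t^\top(I-P_t)X_t .$$

Then

$$u^\top B_tu=\kappa\min_v\Big\{\|v\|^2+\sum_{j<n}(x_{j,t}^\top u_j+x_{j,t}^\top v)^2\Big\}\ge0 .$$

Thus $B_t$ is the information that time $t$ leaves about $u$ once $v_t$ is eliminated.

Let $N_{\tau-1}$ be the restriction of $M_0$ to the $u$-blocks, and set $N_t=N_{t-1}+B_t+\psi_t\psi_t^\top$. Just before the own update at $t$, the Schur complement of $\bar M$ on the $u$-blocks is $N_{t-1}+B_t$, plus positive semidefinite terms from later times. By (4),

$$h_t\le\log\det N_t-\log\det(N_{t-1}+B_t). \tag{9}$$

We compare $N_t$ with a block-diagonal matrix. Define $Q_t$ by

$$u^\top Q_tu=2(x_{i,t}^\top u_i)^2+\kappa(X_tu)^\top P_t(X_tu).$$

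Cauchy–Schwarz and (7) give

$$\Big(x_{i,t}^\top G_t^{-1}\sum_{j<n}x_{j,t}x_{j,t}^\top u_j\Big)^2\le\frac\kappa2(X_tu)^\top P_t(X_tu),$$

so $\psi_t\psi_t^\top\preceq Q_t$. Set $D_{\tau-1}=N_{\tau-1}$ and $D_t=D_{t-1}+B_t+Q_t$. Then $N_t\preceq D_t$.

The matrix $P_t$ cancels in $B_t+Q_t$, so $D_t$ is block diagonal. Write $A_{j,t}=I+\sum_{s=\tau}^tx_{j,s}x_{j,s}^\top$. Block $j<n$ of $D_t$ equals $\kappa A_{j,t}$, and block $i$ is at least $A_{i,t}$.

For $B\succeq0$, the function $A\mapsto\log\det(A+B)-\log\det A$ is decreasing in the positive definite order. So adding $B_t$ raises $\log\det N$ by at least as much as it raises $\log\det D$. The two sequences start equal, and the final $N$ is at most the final $D$. The remaining increments of $\log\det N$ therefore sum to at most the remaining increments of $\log\det D$. With (9), this gives

$$\sum_th_t\le\sum_t\{\log\det D_t-\log\det(D_{t-1}+B_t)\}\le\sum_t{\rm tr}(D_{t-1}^{-1}Q_t).$$

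Because $D_{t-1}$ is block diagonal, the trace involves only the diagonal entries of $P_t$. These are at most $\kappa/2$ by (7). Hence

$${\rm tr}(D_{t-1}^{-1}Q_t)\le2\|x_{i,t}\|^2_{A_{i,t-1}^{-1}}+\frac\kappa2\sum_{j<n}\|x_{j,t}\|^2_{A_{j,t-1}^{-1}} .$$

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_t\|x_{j,t}\|^2_{A_{j,t-1}^{-1}}\le2d\log(1+\tau)$ for each $j$. Summing completes the proof. ∎

### C.2 Prediction Error

**Lemma 4.** *Let $E_t=x_{i,t}^\top(\hat\theta_{i,t}-\theta_{i,t})$. Then*

$$\mathbb E\sum_tE_t^2\lesssim\frac{d\tau\log2\tau}{\alpha n} .$$

*Proof.* We track $W=\|e\|_M^2$, where $e=\hat\vartheta-\vartheta$. Its initial value is at most $4+\kappa(4n+\tau)$.

At each cell, let $\xi$ be the pseudo-reward minus its conditional mean. Cells are processed chronologically, so $e$, $\psi$ and $h$ are determined before $\xi$ is drawn.

At a reference cell, the residual is $r=\xi-\psi^\top e$. By (3), the conditional expected increase of $W$ is at most $\kappa h\sigma^2$.

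At the own cell $(i,t)$, all references have already passed time $t$. Earlier deletions and own updates have changed only the $u$-blocks of $M$. So block row $v_t$ of $M$ has $\kappa G_t$ on the diagonal, $\kappa x_{j,t}x_{j,t}^\top$ in column $u_j$ for $j<n$, and zeros elsewhere. Deleting $v_t$ therefore lowers $W$ by $\kappa\|\bar e\|_{G_t}^2$, where

$$\bar e=e_{v_t}+G_t^{-1}\sum_{j<n}x_{j,t}x_{j,t}^\top e_{u_j}.$$

The definition of $\psi_t$ gives $E_t=\psi_t^\top e+x_{i,t}^\top\bar e$. The residual is $r=\xi-E_t$, so $r+\psi_t^\top e=\xi-x_{i,t}^\top\bar e$. By (3), the update changes $W$ in conditional expectation by at most

$$h_t\sigma^2+(x_{i,t}^\top\bar e)^2-(1-h_t)E_t^2 .$$

By (7), the middle term is at most $\kappa\|\bar e\|^2_{G_t}$, which the deletion has just removed. The net expected change is thus at most $h_t\sigma^2-E_t^2/3$.

Summing over cells and using $W\ge0$,

$$\frac13\,\mathbb E\sum_tE_t^2\le4+\kappa(4n+\tau)+\sigma^2\,\mathbb E\Big[\kappa\sum_{\text{reference}}h+\sum_th_t\Big].$$

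Now apply (8) and Lemma 3, with $\kappa\le2/(\alpha n)$, $n\le\tau$ and $\alpha\le1$. ∎

### C.3 Proof of Theorem 2

By Lemmas 2 and 4, the expected regret of user $i$ over the times $[\tau,2\tau)$ is at most

$$\frac{3m\tau}\eta+\eta\,\mathbb E\sum_tE_t^2\lesssim\sqrt{\frac{md\log2K}\alpha}\cdot\frac\tau{\sqrt{\min(i,\tau)}} .$$

The last factor is at most $\sqrt\tau+\tau/\sqrt i$. Summing over the powers of two $\tau\le T$ gives the result. ∎

### C.4 Proof of Proposition 1

Run a single filter on the full parameter vector, with $M_0=I$, weight one, regressors $\phi_{i,t}$, and no deletions. Since $\|\phi\|^2\le3$, all leverages are at most $3/4$. The first $k$ stages touch only $(2k+1)d$ coordinates. On those coordinates, (3) and (4) bound the expected total squared prediction error by $O(kd\log2K)$.

In stages $\tau\le k<2\tau$, use Select with $\eta=\sqrt{m\tau/(d\log2K)}$. These stages contain at most $2\tau^2$ cells, each with weight at most $1/\tau$. By Lemma 2 they contribute $O(\sqrt{md\tau\log2K})$. Summing over powers of two proves the first claim.

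Without time effects, run a separate $d$-dimensional filter for each user. Its expected total squared error is $O(d\log2K)$. Lemma 2 with $\eta=\sqrt{mK/(d\log2K)}$ proves the second claim. ∎

## Appendix D: Proof of Theorem 3

In this appendix, constants may also depend on $\gamma$, on the bound for the working models, and on the law of $Z$.

### D.1 Construction

Let $\theta^{\rm shared}=\Delta=w_0/(2\gamma+1)$, and let the noise be i.i.d. uniform on $\{\pm1\}$. Each user has a *type* $s_j\in\{\pm1\}$:

* $s_j=+1$ if $j\equiv1\pmod4$, and $s_j=-1$ if $j\equiv3\pmod4$.
* $s_j=(2\delta_{j,1}-1)\epsilon_{j,1}$ if $j$ is even. Note that $\epsilon_{j,1}$ is the sign of $R_{j,1}$.

A cell is *on* if both arms have feature one, and *off* if both have feature zero. At time one, even users are on and odd users are off. At a time $u\ge2$, user $j$ is on if $s_j=(-1)^u$, and off otherwise.

The only exceptions are the *test cells*. Let $K_\ell=2^{5^\ell}$ for $\ell\ge1$. The test cells of level $\ell$ are the $(i,t)$ with $K_\ell/4<i,t\le K_\ell/2$, $i\equiv3\pmod4$ and $t$ even. There, arm 1 has feature zero and arm 2 has feature one.

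Assumption 1 is immediate. Assumption 2 holds because $\|\gamma\theta_k^\star\|_{V^{-1}}\le\sqrt\gamma\,\Delta\le1$. Lemma 1 with $\mu=1/4$ gives Assumption 3.

### D.2 A High-Probability Event

Fix a large $K=K_\ell$. The variables $\xi_{j,u}=w_{j,u}x_{j,u}(\tilde R_{j,u}-x_{j,u}\Delta)$ are bounded martingale differences. Before any cell, the error $e=\hat\theta-\theta^\star$ satisfies the normal equations

$$Ve=\sum\xi_{j,u}C_{j,u}^\top-\gamma\theta^\star. \tag{10}$$

With probability $1-o(1)$, the following hold throughout the run.

* **(a)** $\|e\|_V^2=O(K\log K)$.
* **(b)** All partial sums of $\xi$ along one user or one time are $O(\sqrt{K\log K})$.
* **(c)** All partial sums over even $j$ of $s_j$, of $s_jw_{j,1}$, and of $s_j\xi_{j,1}-2w_{j,1}$ are $O(\sqrt{K\log K})$.
* **(d)** Every $|Z_{j,u}|$ is $O(\sqrt{\log K})$.

For (a), apply Theorem 1 of Abbasi-Yadkori et al. (2011) to the predictable regressors $\sqrt w\phi$ with bounded noise. With probability $1-1/K$, it bounds the squared $V^{-1}$-norm of the sum in (10) at all times by $O(\log\det(V/\gamma)+\log K)=O(K\log K)$.

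Claims (b) and (c) follow from Azuma's inequality and a union bound. For (c), note that $s_j$ is a fair sign given $\delta_{j,1}$ and the past. Also, $s_j\xi_{j,1}$ equals $w_{j,1}/|\delta_{j,1}-\pi_{j,1}|$ plus $s_j$ times a function of $\delta_{j,1}$ and the past. Its conditional mean is therefore $2w_{j,1}$. Claim (d) is a union bound.

We work on this event and show by induction that RoME chooses arm 1 at every test cell of level $\ell$. Fix such a cell $(i,t)$, in stage $k\in(K/2,K)$, and assume the claim for the earlier ones. All estimates below are uniform over these cells.

### D.3 The Error at a Test Cell

Write $a_j=e^{\rm shared}+e_j^{\rm user}$ and $b_u=e_u^{\rm time}$, for $j<k$ and $u\le k$. Put $\Lambda=K\log K$. By (a),

$$\sum_j(e_j^{\rm user})^2+\sum_ub_u^2+\sum_{\text{past cells}}x_{j,u}(a_j+b_u)^2=O(\Lambda). \tag{11}$$

There are $\Omega(K^2)$ past on cells, and each user or time appears in at most $K$ of them. Summing the square of $e^{\rm shared}=(a_j+b_u)-e^{\rm user}_j-b_u$ over these cells gives $(e^{\rm shared})^2=O(\log K)$. Hence $\sum_ja_j^2=O(\Lambda)$. The $\Omega(K)$ on cells at time one then give $b_1^2=O(\log K)$.

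**Step 1: the errors are nearly constant within each type.** Let $H=\lceil K^{2/3}\rceil$. For $s=\pm1$, let $-m_s$ be the average of $b_u$ over $2\le u\le H$ with $(-1)^u=s$.

Each user $j\le k-H$ has been on at all such times for $s=s_j$. Jensen's inequality and (11) give

$$\sum_{j\le k-H}(a_j-m_{s_j})^2=O(\Lambda/H).$$

Each type has $\Omega(K)$ such users, so $m_s^2=O(\log K)$.

For $2\le u\le k-H$ and $s=(-1)^u$, average the identity $b_u+m_s=(a_j+b_u)-(a_j-m_s)$ over the $\Omega(H)$ users $j\le H$ of type $s$. This gives

$$\sum_{2\le u\le k-H}(b_u+m_{(-1)^u})^2=O(\Lambda/H+K\Lambda/H^2).$$

The remaining $O(H)$ users and times have total absolute deviation $O(\sqrt{H\Lambda})$. By Cauchy–Schwarz,

$$\sum_{j<k}|a_j-m_{s_j}|+\sum_{2\le u\le k}|b_u+m_{(-1)^u}|=O\big(K^{5/6}\sqrt{\log K}\big)=o(K). \tag{12}$$

**Step 2: the same holds at the test cell.** The row of (10) for user $i$ is

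$$\gamma e_i^{\rm user}+\sum_{u<t}w_{i,u}x_{i,u}(a_i+b_u)=\sum_{u<t}\xi_{i,u}.$$

Test cells of lower levels have both indices below $K^{1/5}$. Together with the induction hypothesis, this shows that $x_{i,u}=1$ exactly at the odd times $u\ge3$. These have total weight $\Omega(K)$. So (b), (11) and (12) give $a_i=m_{-1}+o(1)$.

The row for time $t$ gives $b_t=-m_{+1}+o(1)$ in the same way. Writing $m_s=\bar m+sD$, we conclude that

$$C_{i,t}\hat\theta=\Delta+a_i+b_t=\Delta-2D+o(1). \tag{13}$$

**Step 3: the first outcomes determine $D$.** Multiply the row of (10) for each user $j<k$ by $s_j$, multiply the row for each time $2\le u\le k$ by $-(-1)^u$, and add. All on cells with $u\ge2$ cancel.

There are at most $K^{2/5}$ test cells of lower levels. By (11) and the boundedness of $\xi$, they contribute $O(\sqrt{K^{2/5}\Lambda})=o(K)$. What remains is

$$\gamma\sum_js_j(a_j-e^{\rm shared})-\gamma\sum_{u\ge2}(-1)^ub_u+\sum_{j\text{ even}}s_jw_{j,1}(a_j+b_1)=\sum_{j\text{ even}}s_j\xi_{j,1}+o(K).$$

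Substitute (12). The quantities $\bar m$, $e^{\rm shared}$ and $b_1$ are $O(\sqrt{\log K})$, and by (c) their coefficients are $O(\sqrt{K\log K})$. Let $\bar w$ be the sum of $w_{j,1}$ over even $j<k$, so that $\bar w\ge w_0(k-2)/2$. Using (c) on the right side as well,

$$D\{2\gamma(k-1)+\bar w\}=2\bar w+o(K).$$

Therefore

$$D\ge\frac{w_0}{2\gamma+w_0/2}-o(1)\ge\Delta-o(1).$$

### D.4 Conclusion

By (13), $C_{i,t}\hat\theta\le-\Delta+o(1)$. By Assumption 3 and (d), the random perturbation is $O(K^{1/3}K^{-1/2}\sqrt{\log K})=o(1)$. The sampled parameter is negative for large $K$, so RoME chooses arm 1. This completes the induction.

There are $K^2/128$ test cells of level $\ell$. Each has regret $(1-\pi_{\min})\Delta$ and weight at least $1/K$. Hence, with probability $1-o(1)$,

$$\mathbf{Regret}_K\ge\frac{(1-\pi_{\min})\,\Delta}{128}\,K. \qquad∎$$
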